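\documentclass{article}
\usepackage[a4paper, margin=1.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\setcitestyle{authoryear,open={[},close={]}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\sgn}{sgn}

\title{An Ordinal Axiom System for Katz and Eigenvector Centralities\\ on All Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Katz centrality requires a small principal eigenvalue, and Eigenvector centrality requires strong connectivity.
Their known axiomatizations rely on arithmetic relations between scores.
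We study rankings defined on all weighted directed graphs, and use axioms that mention only the order of nodes.
We prove that four such axioms characterize a one-parameter family of rankings.
The member with parameter $a$ is the Katz ranking on graphs with principal eigenvalue below $1/a$, and it refines Eigenvector centrality on all other strongly connected graphs.
On an arbitrary graph, it compares two nodes by the first pole in $(0,a]$ of the difference of their walk generating functions, or by the value at $a$ if there is no such pole.
If the fourth axiom, a weak form of continuity, is replaced by invariance under scaling of edge weights, exactly three rankings remain.
For unweighted graphs, three combinatorial axioms force the ranking of every strongly connected graph to refine Degree, Katz or Eigenvector centrality.
\end{abstract}

\section{Introduction}

A centrality measure assigns numbers to the nodes of a network, but its users usually need only the resulting order.
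The idea behind \emph{feedback centralities} is also a statement about order: a node with better predecessors should be ranked higher.

Two classic measures implement this idea by passing the full importance of a node along each of its edges.
They are \emph{Katz centrality} \citep{Katz} and \emph{Eigenvector centrality} \citep{Bonacich}; see \citet{Vigna} for their history.
Neither works on every network.
For a fixed positive decay factor, the Katz series diverges once the principal eigenvalue is large.
If the graph is not strongly connected, the principal eigenvector need not be unique, and it may vanish on most nodes.
Letting the decay factor approach its critical value selects one eigenvector \citep{Vigna,BK}, but this says nothing about the nodes on which that vector is zero.

These measures were characterized axiomatically by \citet{Kitti}, \citet{DZ} and \citet{WS18}.
Our starting point is the system of \citet{WS21}, which also covers PageRank and Seeley index.
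There, Katz and Eigenvector centralities share four axioms and differ in the fifth.
However, they are characterized on different classes of graphs, by axioms that add and divide scores.

Less is known about \emph{ordinal} axioms, which refer only to the ranking.
\citet{AT05} characterized the Seeley ranking of strongly connected graphs.
\citet{BG} and \citet{BM} characterized the Degree and Beta rankings.
The ordinal form of the feedback idea has been studied as self-consistency \citep{CS,Chebotarev}, strong transitivity \citep{AT08} and recursive monotonicity \citep{Sadler}.
On its own it admits many nonlinear measures.
We know of no ordinal characterization of the Katz or Eigenvector ranking, and of no axiomatic answer to how they should be extended to the remaining graphs.

\begin{table}[t]
\centering
\begin{tabular}{c|c||l}
General axioms & Extra axiom & Ranking systems on all weighted graphs\\
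\hline
UL, TC, SC & CT & Katz--Eigenvector rankings $\succeq^{a,a}$, $0<a<\infty$\\
UL, TC, SC & ES & $\succeq^{0,0}$ (iterated degree), $\succeq^{0,\infty}$, $\succeq^{\infty,\infty}$ (Eigenvector)
\end{tabular}
\caption{The characterizations. The axioms are Upstream Locality (UL), Twin Combination (TC), Self-Consistency (SC), Continuity (CT) and Edge Scaling (ES). The rankings are given in Definition~\ref{def:rank}.}
\label{tab}
\end{table}

In this paper, we address both questions (see Table~\ref{tab}).
We show that four ordinal axioms determine every comparison in every weighted directed graph, up to a single parameter $a$.
No axiom chooses between Katz and Eigenvector centralities.
The first governs graphs with principal eigenvalue $\lambda<1/a$, and the second takes over, with its ties broken in a forced way, on strongly connected graphs with $\lambda\ge 1/a$.
We also find all scale-invariant solutions of our three general axioms, describe all other solutions up to boundary cases, and show that none of them comes from a local real-valued score.
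Finally, we prove a counterpart for strongly connected unweighted graphs.
PageRank and Seeley index, which divide importance among successors, are outside the scope of our axioms.

\section{Preliminaries}

\subsection{Graphs}

We use the model of \citet{WS21}.
A \emph{graph} $G=(V,E,b,c)$ has a finite set of nodes $V$, directed edges $E$ (loops are allowed), node weights $b(v)\ge0$ and edge weights $c(u,v)>0$.
We put $c(u,v)=0$ if $(u,v)\notin E$.
A graph is \emph{unweighted} if all its node and edge weights equal $1$.
The \emph{adjacency matrix} has entries $A_{v,u}=c(u,v)$, and $\lambda$ is its spectral radius.
We often identify $G$ with the pair $(A,b)$.
The disjoint union of two graphs is written $G+H$.

If $(u,v)\in E$, then $u$ is a \emph{direct predecessor} of $v$, and $v$ is a \emph{direct successor} of $u$.
A set $U\subseteq V$ is \emph{upstream-closed} if no edge enters it from $V\setminus U$.
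The subgraph induced on $U$ is $G[U]$.
A graph is \emph{strongly connected} if every node can be reached from every node by a walk of positive length.
Sums of strongly connected graphs with a common $\lambda$ form the class $\mathcal{G}^{EV}$.

\subsection{Feedback centralities}

Let $W_v(k)=(A^kb)_v$ be the total weight of walks of length $k$ that end at $v$.
The \emph{walk series} of $v$ is
\[ K_v(z)=\sum_{k\ge0}W_v(k)z^k=\big((I-zA)^{-1}b\big)_v. \]
We treat it as a rational function, so it is also defined outside its disc of convergence.
It has no poles with $|z|<1/\lambda$, and
\begin{equation}\label{eq:K}
K_v=b(v)+z\sum_{u\in V}c(u,v)K_u .
\end{equation}

\noindent\textbf{Katz centrality} with decay factor $a>0$ is $K_v(a)$. It is defined if $\lambda<1/a$.

\smallskip\noindent\textbf{Eigenvector centrality} is defined on $\mathcal{G}^{EV}$. With the normalization of \citet{WS21}, it is $EV_v=\lim_{n\to\infty}\frac1n\sum_{k<n}\lambda^{-k}W_v(k)$.

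\smallskip\noindent\textbf{Iterated degree} orders nodes lexicographically by $(W_v(0),W_v(1),\dots)$. For equal positive node weights, it ranks by weighted in-degree and breaks ties by longer walks.

\subsection{Ranking systems}

A \emph{ranking system} assigns to each graph $G$ a complete and transitive relation $\succeq_G$ on its nodes, in a way that is invariant under isomorphisms.
We write $\succ_G$ for strict comparisons and $\sim_G$ for ties.
A ranking \emph{refines} a score $F$ if $F_u>F_v$ implies $u\succ_G v$.

\begin{definition}\label{def:rank}
Let $0\le a\le R\le\infty$. For a real rational function $f$, define $\sgn^{a,R}(f)$ as follows.
\begin{itemize}
\item If $f$ has a real pole $r$ with $0<r\le R$, take the smallest one. The sign is $+1$ if $f(z)\to+\infty$ as $z\uparrow r$, and $-1$ otherwise.
\item If there is no such pole, take the sign of $f(a)$. For $a=0$ (respectively $a=\infty$), this means the sign of $f(z)$ for all sufficiently small (respectively large) $z>0$.
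\end{itemize}
We put $u\succeq^{a,R}_G v$ if $\sgn^{a,R}(K_u-K_v)\ge0$.
For $0<a<\infty$, we call $\succeq^{a,a}$ the \emph{Katz--Eigenvector ranking} with decay factor $a$.
\end{definition}

In words, the Katz--Eigenvector ranking raises the decay factor from $0$ to $a$ and follows the \emph{difference} of two scores.
If the difference explodes on the way, its direction decides.
Otherwise its final value decides.

These rankings extend the classic ones. We use the conventions $1/0=\infty$ and $1/\infty=0$.

\begin{proposition}\label{prop:classic}
If $\lambda<1/R$, then $\succeq^{a,R}_G$ is the Katz ranking for $a>0$ and iterated degree for $a=0$.
If $G\in\mathcal{G}^{EV}$ and $\lambda\ge1/R$, then $\succeq^{a,R}_G$ refines Eigenvector centrality.
\end{proposition}
\begin{proof}
In the first case, no $K_v$ has a pole in $(0,R]$.
In the second, Ces\`aro convergence implies Abel convergence, so $(1-\lambda z)K_v(z)\to EV_v$ as $z\uparrow1/\lambda$.
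Thus, if $EV_u>EV_v$, the smallest positive pole of $K_u-K_v$ is $1/\lambda$, and the left limit there is $+\infty$.
\end{proof}

As an example, take nodes $u,v,w,s,t$ with weights $1,3,0,1,3$.
Put loops of weight $2$ at $u,v,w$, a loop of weight $1/2$ at $s$, and an edge $(u,w)$ of weight $1$.
Then
\[ K_u=\frac1{1-2z},\quad K_v=\frac3{1-2z},\quad K_w=\frac z{(1-2z)^2},\quad K_s=\frac1{1-z/2},\quad K_t=3. \]
Katz centrality with $a=1$ is undefined.
The principal eigenspace has dimension two and vanishes on $u,s,t$.
The ranking $\succeq^{1,1}$ is $w\succ v\succ u\succ t\succ s$.

\section{Axioms}

We begin with an operation.
For distinct nodes $u,w$ and $\theta\in(0,1)$, the graph $C^\theta_{u\to w}(G)$ is built in two steps.
First, multiply the weights of the edges leaving $u$ by $\theta$, and of those leaving $w$ by $1-\theta$.
Second, identify $u$ with $w$, adding their node weights and the weights of edges that become parallel.
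In the Node Combination axiom of \citet{WS21}, $\theta$ is computed from the scores of $u$ and $w$.
We have no scores, so we use the operation only when $\theta$ is irrelevant or can be read from the graph.

\begin{quote}\itshape
\textbf{Upstream Locality (UL):}
If $U$ is upstream-closed in $G$, then $\succeq_G$ and $\succeq_{G[U]}$ agree on $U$.
\end{quote}

\begin{quote}\itshape
\textbf{Twin Combination (TC):}
The graphs $G$ and $C^\theta_{u\to w}(G)$ have the same ranking on $V\setminus\{u,w\}$ whenever
\begin{enumerate}
\item[(i)] $c(u,s)=c(w,s)$ for all $s\in V$, or
\item[(ii)] $(1-\theta)b(u)=\theta b(w)$ and $(1-\theta)c(s,u)=\theta c(s,w)$ for all $s\in V$.
\end{enumerate}
\end{quote}

\begin{quote}\itshape
\textbf{Self-Consistency (SC):}
Let $b(s)\ge b(t)$. Let $\pi$ be an injection from the direct predecessors of $t$ to those of $s$, with $\pi(u)\succeq_G u$ and $c(\pi(u),s)\ge c(u,t)$ for all $u$.
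Then $s\succeq_G t$.
Moreover, $s\succ_G t$ if $b(s)>b(t)$, or $\pi(u)\succ_G u$ for some $u$, or $s$ has a direct predecessor of positive node weight outside the image of $\pi$.
\end{quote}

UL says that a comparison depends only on the part of the graph from which the two nodes can be reached.
It is a stronger, ordinal relative of Locality and Edge Deletion of \citet{WS21}.
TC says that merging two nodes with the same outputs, or with proportional inputs, does not reorder the other nodes.
Its case (i) is the ordinal part of Node Redirect \citep{WS23}.
Nothing is assumed about the position of the merged node.
SC is the weighted version of the feedback condition discussed in the introduction.

Each of the next two axioms will be added to these three.

\begin{quote}\itshape
\textbf{Continuity (CT):}
Let $w$ be isolated and let $v\not\sim_G w$.
Then the comparison of $v$ and $w$ is unchanged by all sufficiently small changes of the non-negative numbers $b(w)$ and $c(v,v)$.
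\end{quote}

\begin{quote}\itshape
\textbf{Edge Scaling (ES):}
Multiplying all edge weights by the same positive number does not change the ranking.
\end{quote}

CT concerns only comparisons with an isolated node.
The allowed changes include adding a light loop at $v$.
ES is natural when edge weights have no preferred unit.

Combining nodes creates weights, so for unweighted graphs we replace TC by one of its consequences.
We also give an ordinal way to ask for Eigenvector centrality there.

\begin{quote}\itshape
\textbf{Edge Redirect (ER):}
Let $u\ne w$ have the same direct successors, and let $x\notin\{u,w\}$ be a direct predecessor of $u$ but not of $w$.
Replacing $(x,u)$ by $(x,w)$ does not change the ranking on $V\setminus\{u,w\}$.
\end{quote}

\begin{quote}\itshape
\textbf{Cycle Priority (CP):}
If $G$ is strongly connected and $H$ is acyclic, then in $G+H$ every node of $G$ is strictly above every node of $H$.
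\end{quote}

These two axioms are imposed on unweighted graphs only.
TC implies ER, because the graphs before and after the replacement have the same combination.

\section{Main results}

We state the results and outline the argument here. Complete proofs are in the appendix.

\begin{theorem}\label{thm:ct}
A ranking system on all graphs satisfies UL, TC, SC and CT if and only if it is the Katz--Eigenvector ranking $\succeq^{a,a}$ for some $0<a<\infty$.
None of the four axioms can be omitted.
\end{theorem}

\begin{theorem}\label{thm:es}
Exactly three ranking systems on all graphs satisfy UL, TC, SC and ES. They are $\succeq^{0,0}$, $\succeq^{0,\infty}$ and $\succeq^{\infty,\infty}$.
\end{theorem}

The first of these is iterated degree.
The other two refine Eigenvector centrality on all of $\mathcal{G}^{EV}$, and they agree on $u,v$ whenever $K_u-K_v$ has a positive pole.

Both theorems rest on the fact that the three general axioms already leave little freedom.

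\begin{theorem}\label{thm:general}
Every system $\succeq^{a,R}$ satisfies UL, TC and SC.
Conversely, let a ranking system on all graphs satisfy these axioms.
Then nodes with equal walk series are tied, and there are $0\le a\le R\le\infty$ such that, for every graph $G$ and nodes $u,v$,
\[ u\succ^{a,R}_G v\quad\Longrightarrow\quad u\succ_G v, \]
unless the smallest positive pole of $K_u-K_v$ is exactly $R$.
\end{theorem}

By the proof of Proposition~\ref{prop:classic}, such a system refines Eigenvector centrality on graphs in $\mathcal{G}^{EV}$ with $\lambda>1/R$.
On graphs with $\lambda<1/R$, it refines Katz centrality if $a>0$, and equals iterated degree if $a=0$.

It also follows that rankings are needed in order to cover all graphs.

\begin{corollary}\label{cor:score}
No real-valued centrality measure $F$ that is defined on all graphs and satisfies $F_v(G+H)=F_v(G)$ induces a ranking system satisfying UL, TC and SC.
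\end{corollary}

The last theorem uses neither weights nor continuity.

\begin{theorem}\label{thm:unw}
Let a ranking system on all unweighted graphs satisfy UL, ER and SC.
Then there is $a\in[0,\infty]$ such that every strongly connected unweighted graph $G$ satisfies at least one of the following:
\begin{itemize}
\item $\succeq_G$ refines Eigenvector centrality;
\item $0<a<1/\lambda$ and $\succeq_G$ refines Katz centrality with decay factor $a$;
\item $a=0$ and $\succeq_G$ refines in-degree.
\end{itemize}
If the system also satisfies CP, then the first case holds for every such $G$.
Systems satisfying all four axioms exist.
\end{theorem}

The proof of Theorem~\ref{thm:general} has three steps.

\emph{First, we construct scores.}
UL lets us compare nodes of different graphs.
We add two nodes by pooling their inputs, and TC and SC show that this addition respects the order.
This gives every node a value $g_v$ in a totally ordered vector space, which may contain infinitely large elements.
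The values satisfy Equation~\eqref{eq:K}, with an increasing linear operator in place of $z$ (Lemma~\ref{lem:values}).

\emph{Second, we show that the values depend only on the walk series.}
The recursion does not imply this, since it can have many solutions on a graph with cycles.
Suppose that some linear combination of walk series in $G$ is zero.
We attach an auxiliary graph downstream of $G$, and find a sequence of splittings and combinations that ends at the graph from which it started.
Along this sequence, the value of one auxiliary node changes by a non-zero multiple of the corresponding combination of values.
Hence that combination is zero too (Lemma~\ref{lem:loop}).
So the ranking system is an order on rational functions (Proposition~\ref{prop:order}).

\emph{Third, we analyze such orders.}
The value of a single edge determines $a$.
The weight $1/R$ is the threshold above which a node with a loop exceeds every Laurent polynomial.
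Partial fractions then show that only positive poles can make a function that large, and that earlier poles dominate later ones (Lemmas~\ref{lem:B}--\ref{lem:finite}).

Several tools come from elsewhere.
The first step follows the theory of measurement that goes back to \citet{Holder}.
The two cases of TC are weighted versions of the amalgamations of \citet{Williams}.
Realizing small similarities of positive matrices by such moves is a theme of \citet{BKR}, and block triangular matrices are a standard way to pass from similarities to intertwiners \citep{KVV}.
Invariance of an order under multiplication by $z$ is analogous to the stationarity of \citet{Koopmans}.
Comparing Laurent coefficients at a pole is familiar from dynamic programming \citep{Veinott}.

\section{Conclusions}

Under four ordinal axioms, Katz and Eigenvector centralities are two regimes of a single ranking of all weighted directed graphs.
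The linear recursion, the decay factor and the switch at $\lambda=1/a$ are all consequences of the axioms.
When Continuity is replaced by Edge Scaling, iterated degree appears in the same system.
This addresses, at the level of rankings, the question of \citet{WS21} about including Degree centrality.

Two problems remain.
After normalizing out-degrees, $\succeq^{a,a}$ gives the PageRank ranking for $a<1$, and it refines Seeley index on strongly connected graphs for $a=1$.
We have not characterized this normalized family, because our proofs attach new successors to nodes, which changes out-degrees.
Also, Theorem~\ref{thm:unw} gives only a necessary condition, and an exact description of its solutions on all unweighted graphs is open.

\appendix
\section{Proofs}

Section~\ref{sec:verify} checks that our rankings satisfy the axioms.
Sections~\ref{sec:values}--\ref{sec:orders} carry out the three steps described above.
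Section~\ref{sec:final} deduces the results for weighted graphs, and Section~\ref{sec:unw} treats unweighted graphs.

\subsection{The rankings satisfy the axioms}\label{sec:verify}

\begin{definition}
A complete and transitive relation $\succeq$ on the real rational functions $\R(z)$ is an \emph{admissible order} if:
\begin{enumerate}
\item[(O1)] $f\succeq g$ is equivalent to $f-g\succeq0$, and the set $\{f:f\succeq0\}$ is closed under addition and under multiplication by positive reals;
\item[(O2)] $f\succeq0$ is equivalent to $zf\succeq0$;
\item[(O3)] $1\succ0$, and $K\succeq0$ for every walk series $K$.
\end{enumerate}
It \emph{induces} the ranking system in which $u\succeq_Gv$ means $K_u\succeq K_v$.
\end{definition}

\begin{lemma}\label{lem:induced}
A ranking system induced by an admissible order satisfies UL, TC and SC.
\end{lemma}
\begin{proof}
A walk that ends in an upstream-closed set lies inside it, which gives UL.

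For TC, in both cases we have, for all $s$ and $k$,
\[ c(u,s)W_u(k)+c(w,s)W_w(k)=\big(\theta c(u,s)+(1-\theta)c(w,s)\big)\big(W_u(k)+W_w(k)\big). \]
In case (i) this is immediate. In case (ii) it follows from $(1-\theta)W_u(k)=\theta W_w(k)$.
By induction on $k$, the combined node has walk counts $W_u(k)+W_w(k)$, and all other nodes keep theirs.

For SC, Equation~\eqref{eq:K} gives
\[ K_s-K_t=b(s)-b(t)+z\sum_u c(u,t)\big(K_{\pi(u)}-K_u\big)+zH, \]
where $H$ is a non-negative combination of walk series.
Every term is $\succeq0$.
Each direct predecessor $x$ of $s$ outside the image of $\pi$ has a positive coefficient in $H$, and $K_x\succeq b(x)$ by~\eqref{eq:K}.
So each of the three strictness conditions makes one term $\succ0$.
\end{proof}

\begin{lemma}\label{lem:examples}
Every $\succeq^{a,R}$ is induced by an admissible order.
It satisfies CT if $0<a=R<\infty$, and ES if $a,R\in\{0,\infty\}$.
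\end{lemma}
\begin{proof}
The function $\sgn^{a,R}$ is odd, equals $1$ at the constant $1$, and is unchanged by multiplication by $z$ or by a positive real.
Let $f$ and $g$ have non-negative signs.
If one of them has a pole in $(0,R]$, let $r$ be the smallest such pole of either.
As $z\uparrow r$, one function tends to $+\infty$ and the other is bounded below, so $f+g$ has sign $+1$.
Otherwise, both signs are read at $a$, and $f+g$ again has a non-negative sign.
This proves (O1) and (O2).

We use Pringsheim's theorem: a power series with non-negative coefficients and finite radius of convergence $\rho$ is singular at $\rho$ \citep[Theorem~IV.6]{FS}.
A walk series with radius $\rho\le\infty$ is non-negative on $(0,\rho)$.
If $\rho$ is finite, it is therefore the smallest positive pole, and the left limit there is $+\infty$.
This proves (O3).

It also shows that $\succeq^{a,a}$ compares $v$ with an isolated node $w$ by comparing $\sum_kW_v(k)a^k\in[0,\infty]$ with $b(w)$.
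Cutting walks at their visits to $v$, we can write this sum as
\[ M\sum_{j\ge0}\big(a\,c(v,v)+L\big)^j,\qquad\text{with }0\cdot\infty=0. \]
Here $M\in[0,\infty]$ accounts for first arrivals at $v$, and $L\in[0,\infty]$ for first returns other than the loop.
Neither depends on $c(v,v)$.
So the sum is a continuous function of $c(v,v)$ with values in $[0,\infty]$, and CT follows.

Finally, multiplying all edge weights by $x$ replaces $K_v(z)$ by $K_v(xz)$.
This substitution preserves $\sgn^{a,R}$ when $a,R\in\{0,\infty\}$.
\end{proof}

\subsection{From rankings to values}\label{sec:values}

A \emph{rooted graph} is a pair $(G,v)$ with $v$ a node of $G$.
Given a ranking system, write $(G,v)\succeq(H,w)$ if $v$ is at least as high as $w$ in the sum of disjoint copies of $G$ and $H$.

\begin{lemma}\label{lem:rooted}
Let a ranking system on all graphs, or on all unweighted graphs, satisfy UL.
Then the relation on rooted graphs is complete and transitive, and:
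\begin{itemize}
\item[a.] $(G,v)\sim(G[U],v)$ if $U$ is upstream-closed and $v\in U$;
\item[b.] $(G,u)\succeq(G,v)$ if and only if $u\succeq_Gv$;
\item[c.] if TC (or ER) holds and its operation on $u,w$ turns $G$ into $H$, then $(H,v)\sim(G,v)$ for all $v\notin\{u,w\}$.
\end{itemize}
\end{lemma}
\begin{proof}
Completeness is clear. Transitivity follows by applying UL to a sum of three graphs.
Let $G'$ be a disjoint copy of $G$.
Every node $v$ is tied with its copy $v'$ in $G+G'$, because an automorphism exchanges them.
With UL, this gives (b).
For (a), use UL to reduce the sum of $G$ and a copy of $G[U]$ to two copies of $G[U]$.
For (c), perform the operation inside $G+G'$. The tie between $v$ and $v'$ is preserved.
\end{proof}

In the rest of this section and in Section~\ref{sec:series}, we fix a ranking system on all graphs that satisfies UL, TC and SC.

\begin{lemma}\label{lem:values}
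There exist a totally ordered real vector space $\Gamma$, an element $\one>0$ of $\Gamma$, a strictly increasing linear map $T:\Gamma\to\Gamma$, and values $g_v(G)\ge0$ in $\Gamma$ with the following properties.
We have $(G,v)\succeq(H,w)$ if and only if $g_v(G)\ge g_w(H)$, and
\begin{equation}\label{eq:g}
g_v(G)=b(v)\one+T\sum_{u\in V}c(u,v)g_u(G).
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathcal N$ be the totally ordered set of rooted graphs modulo ties, and let $g_v(G)$ be the class of $(G,v)$.

Take $\beta\ge0$ and a finite list $X$ of pairs $(x_i,p_i)$, where $x_i>0$ and $p_i$ is a rooted graph.
Let $\langle\beta;X\rangle$ consist of disjoint copies of the $p_i$ and a new root of weight $\beta$, with an edge of weight $x_i$ from the root of each $p_i$ to the new root.
We use the same notation for its class.
Apply SC in both directions, using Lemma~\ref{lem:rooted}(a,b).
It shows that \emph{any} node of weight $\beta$ whose incoming edges have weights $x_i$ and start at nodes of classes $p_i$ has class $\langle\beta;X\rangle$.
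In particular, every class has this form.

Put $T_xp=\langle0;(x,p)\rangle$ and $T=T_1$.
By SC, each $T_x$ is strictly increasing on $\mathcal N$, hence injective.
Likewise, $\langle0;(1,p),(1,q)\rangle$ is strictly increasing in $p$ and in $q$.

\emph{Addition.}
Let $p=\langle\beta;X\rangle$ and $q=\langle\gamma;Y\rangle$.
In $\langle0;(x,p),(x,q)\rangle$, the roots of $p$ and $q$ have the same outgoing edges.
Combining them by TC(i), we get from Lemma~\ref{lem:rooted}(c) that
\begin{equation}\label{eq:add}
\langle0;(x,p),(x,q)\rangle=T_x\langle\beta+\gamma;X,Y\rangle .
\end{equation}
Define $p+q=\langle\beta+\gamma;X,Y\rangle$.
By~\eqref{eq:add} with $x=1$, this depends only on the classes $p$ and $q$, and is strictly increasing in each.
It is associative and commutative, with neutral element $0=\langle0;\emptyset\rangle$.
Equation~\eqref{eq:add} now reads $T_xp+T_xq=T_x(p+q)$.

\emph{Multiplication by positive reals.}
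Let $xX$ be the list $X$ with all its weights $x_i$ multiplied by $x$.
Fix $\theta\in(0,1)$.
To one copy of each $p_i$, add two common new nodes: $u$ with weight $\theta\beta$ and incoming edges $\theta X$, and $w$ with weight $(1-\theta)\beta$ and incoming edges $(1-\theta)X$.
Add also a node $o$ of weight $0$ and an edge $(u,o)$ of weight $y$.
Combining $u$ and $w$ by TC(ii) preserves the class of $o$.
Hence
\[ T_y\langle x\beta;xX\rangle=T_{xy}\langle\beta;X\rangle \]
for $x=\theta<1$ and all $y>0$.
Exchanging the roles of the two lists gives the same equation for $x>1$.

Define $xp=\langle x\beta;xX\rangle$.
Then $T(xp)=T_xp$, so $xp$ depends only on the class $p$ and is strictly increasing in it.
The rules $1p=p$, $x(yp)=(xy)p$ and $x(p+q)=xp+xq$ hold by definition.
Next, in the graph above, let $o$ receive edges of weight $1$ from both $u$ and $w$.
Combining them gives $T(\theta p)+T((1-\theta)p)=Tp$.
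So $\theta p+(1-\theta)p=p$, and therefore $xp+yp=(x+y)p$.
Finally, $x(Tp)=T_xp=T(xp)$.

Addition on $\mathcal N$ is strictly increasing, hence cancellative.
So the formal differences of elements of $\mathcal N$ form a totally ordered real vector space $\Gamma$, and $T$ extends to a strictly increasing linear map on it.
By SC, every class is $\ge0$, and $\one=\langle1;\emptyset\rangle>0$.
The identity $\langle\beta;X\rangle=\beta\one+\sum_iT_{x_i}p_i$ is Equation~\eqref{eq:g}.
\end{proof}

\subsection{Values depend only on the walk series}\label{sec:series}

Write $g(A,b)\in\Gamma^V$ for the vector of values in the graph $(A,b)$.
Real matrices act on such vectors in the usual way.

\begin{lemma}\label{lem:sum}
When $u$ and $w$ are combined as in TC, the combined node has value $g_u+g_w$, and all other nodes keep their values.
\end{lemma}
\begin{proof}
The second claim is Lemma~\ref{lem:rooted}(c).
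For the first, add a node $o$ of weight $0$ with edges of weight $1$ from $u$ and from $w$.
This changes no existing value and preserves conditions (i) and (ii).
Before the combination, $o$ has value $T(g_u+g_w)$.
After it, $o$ has a single incoming edge, of weight $1$, from the combined node.
The claim follows because $T$ is injective.
\end{proof}

Let $\Delta_{w,u}$ be the matrix with entry $1$ in row $w$ and column $u$, and zeros elsewhere.

\begin{lemma}\label{lem:transfer}
Let $u\ne w$ be nodes of $G=(A,b)$ and let $\varepsilon>0$.
Assume that $c(w,u)=0$ and $c(u,s)\ge\varepsilon c(w,s)$ for all $s\in V$.
Then, for $L=I+\varepsilon\Delta_{w,u}$, the pair $(LAL^{-1},Lb)$ is a graph and
\[ g(LAL^{-1},Lb)=L\,g(A,b). \]
\end{lemma}
\begin{proof}
Form $G_1$ by adding a node $u'$ with no outgoing edges, with $b(u')=\varepsilon b(u)$, and with $c(s,u')=\varepsilon c(s,u)$ for $s\in V$.
The nodes of $V$ keep their values.
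Form $G_2$ from $G_1$ as follows: for every $s\in V$, decrease the weight of $(u,s)$ by $\varepsilon c(w,s)$, and give $(u',s)$ the weight $c(w,s)$.
Since $c(w,u)=0$, the edges entering $u$ and $u'$ do not change.

In both graphs, the pair $u',u$ satisfies TC(ii) with $\theta=\varepsilon/(1+\varepsilon)$.
Since $\theta=(1-\theta)\varepsilon$, we have $C^\theta_{u'\to u}(G_1)=C^\theta_{u'\to u}(G_2)$.
By Lemma~\ref{lem:sum}, the graphs $G_1$ and $G_2$ have the same values outside $\{u,u'\}$ and the same sum $g_u+g_{u'}$.
By~\eqref{eq:g}, $g_{u'}=\varepsilon g_u$ in both.
Thus all values in $G_1$ and $G_2$ agree.

In $G_2$, the nodes $u'$ and $w$ have the same outgoing edges; neither has an edge to $u$ or $u'$.
Combine $u'$ into $w$ by TC(i).
This adds $\varepsilon g_u$ to the value of $w$ and preserves the other values.
Overall, we have subtracted $\varepsilon$ times column $w$ of $A$ from column $u$, added $\varepsilon$ times row $u$ to row $w$, and added $\varepsilon b(u)$ to $b(w)$.
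So the final graph is $(LAL^{-1},Lb)$.
\end{proof}

\begin{lemma}\label{lem:loop}
Let $(A,b)$ be a graph, $A'$ a non-negative square matrix, and $X$ a real matrix with $A'X=XA$ and $Xb=0$.
Then $X\,g(A,b)=0$.
\end{lemma}
\begin{proof}
Let $J$ be the all-ones matrix of the same shape as $X$, and $j$ the all-ones vector.
For a matrix $Z$ of that shape, put
\[ S_Z=\begin{pmatrix}I&0\\Z&I\end{pmatrix},\qquad
A_Z=\begin{pmatrix}A&0\\J+ZA-A'Z&A'\end{pmatrix},\qquad
b_Z=\begin{pmatrix}b\\j+Zb\end{pmatrix}. \]
Then $A_Z=S_ZA_0S_Z^{-1}$ and $b_Z=S_Zb_0$.
Choose $\eta>0$ so small that all entries of $\eta A'$ are at most $1/2$, and that all entries of $J+ZA-A'Z$ and $j+Zb$ are at least $1/2$ whenever $Z$ has entries in $[-\eta,\eta]$.
For these $Z$, the pair $G_Z=(A_Z,b_Z)$ is a graph.

Suppose that $Z$ and $Z'=Z+\varepsilon\Delta_{w,u}$ are two such matrices, with $0<\varepsilon\le\eta$.
Here $u$ is a node of the first block and $w$ of the second.
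In $G_Z$, the node $w$ has no edges to the first block, and $c(u,s)\ge1/2\ge\varepsilon c(w,s)$ for every $s$ in the second block.
So Lemma~\ref{lem:transfer} applies, and it gives
\[ S_{Z'}^{-1}g(G_{Z'})=S_Z^{-1}g(G_Z). \]
This equation is symmetric in $Z$ and $Z'$, so it covers both raising and lowering an entry.

Take $\delta>0$ such that $\delta X$ has entries in $[-\eta,\eta]$.
Passing from $0$ to $\delta X$ one entry at a time, we obtain $g(G_{\delta X})=S_{\delta X}\,g(G_0)$.
But the assumptions on $X$ say that $G_{\delta X}=G_0$.
The first block is upstream-closed, so its values are $g(A,b)$.
Comparing the second blocks gives $\delta Xg(A,b)=0$.
\end{proof}

\begin{proposition}\label{prop:order}
The ranking system is induced by an admissible order.
Moreover, every rational function with no pole at $0$ equals $K_u-K_v$ for two nodes of some graph.
\end{proposition}
\begin{proof}
For a real square matrix $N=N^+-N^-$ with $N^\pm\ge0$, put
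\[ \widehat N=\begin{pmatrix}N^+&N^-\\N^-&N^+\end{pmatrix},\qquad D=\begin{pmatrix}I&-I\end{pmatrix}. \]
Then $D\widehat N=ND$ and $\widehat ND^\top=D^\top N$.

Let $f=\sum_kf_kz^k$ be rational.
Its coefficients satisfy a linear recurrence, so $f_k=(N^k\beta)_1$ for a real matrix $N$ and a vector $\beta=\beta^+-\beta^-$ with $\beta^\pm\ge0$.
Consider the graph with matrix $\widehat N$ and node weights $(\beta^+,\beta^-)$.
The walk series of the first nodes of its two blocks differ by $f$.
This proves the second claim.

Now let $(A,b)$ be a graph with $n$ nodes, and suppose that $\sum_vy_vK_v=0$ for some $y\in\R^V$.
Let $Y$ be the matrix with rows $y^\top A^k$ for $0\le k<n$.
Then $Yb=0$, and the Cayley--Hamilton theorem gives $YA=NY$ for a real matrix $N$.
Apply Lemma~\ref{lem:loop} with $A'=\widehat N$ and $X=D^\top Y$.
The first row of its conclusion is $\sum_vy_vg_v=0$.

Nodes of several graphs can be placed in their sum.
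Hence $K_v\mapsto g_v$ extends to a linear map $\Phi$ from the rational functions with no pole at $0$ to $\Gamma$.
A new node of weight $0$ with one edge of weight $1$ from $v$ has series $zK_v$ and value $Tg_v$.
So $\Phi(zf)=T\Phi(f)$.
Define $f\succeq h$ to mean that $\Phi(z^k(f-h))\ge0$, for any $k$ such that $z^k(f-h)$ has no pole at $0$.
The choice of $k$ is irrelevant because $T$ is strictly increasing.
By Lemma~\ref{lem:values}, this order is admissible and induces the ranking system.
\end{proof}

\subsection{Admissible orders}\label{sec:orders}

Fix an admissible order.
Let $|f|$ be $f$ if $f\succeq0$, and $-f$ otherwise.
For $h\succ0$, define
\[ O(h)=\{f:|f|\preceq xh\text{ for some }x\in\R\},\qquad \st_h(f)=\sup\{x\in\R:xh\preceq f\}. \]
For $f\in O(h)$, we have $xh\prec f\prec yh$ whenever $x<\st_h(f)<y$.
It follows that $\st_h$ is a monotone linear functional on the vector space $O(h)$, and that $\st_h(f)>0$ implies $f\succ0$.
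We write $f\ll h$ if $f\in O(h)$ and $\st_h(f)=0$.

Suppose that $zh\in O(h)$, and let $\alpha=\st_h(zh)$.
Multiplying the inequalities above by $z$ shows that $zf\in O(h)$ and $\st_h(zf)=\alpha\st_h(f)$.
Hence, for every polynomial $P$ and every $f\in O(h)$,
\begin{equation}\label{eq:st}
Pf\in O(h)\quad\text{and}\quad\st_h(Pf)=P(\alpha)\st_h(f).
\end{equation}
If $\alpha>0$, then $h\preceq(2/\alpha)zh$, so $O(h)$ is also closed under division by $z$.

Let $B$ be the set of all $f$ such that $|f|\preceq p$ for some Laurent polynomial $p\in\R[z,1/z]$.
It is a vector space closed under multiplication by $z$ and $1/z$.
If $f\in B$ and $|g|\preceq|f|$, then $g\in B$.
Consequently, if $h\succ0$ and $h\notin B$, then $f\ll h$ for all $f\in B$.

For $r>0$, let $e_r=1/(1-z/r)$.
This is the walk series of a node of weight $1$ with a loop of weight $1/r$.
A path through $k$ nodes with loops realizes $z^{k-1}e_{r_1}\cdots e_{r_k}$ as a walk series.
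So all products of these functions are $\succeq0$.
The two parameters of the order are
\[ a=\sup\{x\ge0:z\succeq x\},\qquad R=\sup\big(\{0\}\cup\{r>0:e_r\notin B\}\big). \]
By partial fractions, every rational function is a finite sum
\begin{equation}\label{eq:pf}
f=f_0+\sum_{s>0,\ j\ge1}\gamma_{s,j}\,e_s^j,
\end{equation}
where $s$ runs over the positive poles of $f$, and $f_0$ has no positive pole.

\begin{lemma}\label{lem:B}
\begin{itemize}
\item[a.] If $f$ has no positive pole, then $Qf$ is a Laurent polynomial for some polynomial $Q$ with non-negative coefficients and $Q(0)=1$. Moreover, $f\in B$, and $f$ compares with $0$ in the same way as $Qf$.
\item[b.] If $0<r<R$, then $e_r\notin B$.
\item[c.] If $f$ has no pole in $(0,R]$, then $f\in B$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The existence of $Q$ is classical; we recall the argument.
Consider the real irreducible factors of the denominator other than $z$.
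A factor $z+x$ with $x>0$ already has non-negative coefficients.
For a factor with non-real roots $\zeta,\bar\zeta$, choose $m\ge1$ with $\mathrm{Re}\,\zeta^m\le0$.
The factor then divides $z^{2m}-2\,\mathrm{Re}(\zeta^m)z^m+|\zeta|^{2m}$.
Let $Q$ be the product of these polynomials, with multiplicities, normalized at $0$.
By (O1) and (O2), $Q|f|\succeq|f|$, and $f\sim0$ implies $Qf\sim0$.
Both remaining claims follow.

(b, c) Let $r<s$ and $\delta=1/r-1/s>0$.
Iterating the identity $e_r=e_s+\delta ze_se_r$ gives
\begin{equation}\label{eq:dom}
e_r=\sum_{i=1}^j(\delta z)^{i-1}e_s^i+(\delta z)^je_s^je_r\ \succeq\ (\delta z)^{j-1}e_s^j\ \succeq\ 0 .
\end{equation}
Thus $e_r\in B$ implies $e_s^j\in B$ for all $s>r$ and $j\ge1$.
This proves (b).
It also shows that $e_s^j\in B$ for all $s>R$, so (c) follows from (a) and~\eqref{eq:pf}.
\end{proof}

\begin{lemma}\label{lem:pole}
Let $r$ be the smallest positive pole of $f$, and assume that $e_r\notin B$.
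If $f(z)\to+\infty$ as $z\uparrow r$, then $f\succ0$.
\end{lemma}
\begin{proof}
We first show by induction on $k\ge1$ that $e_r^k\succ0$ and $e_r^{k-1}\ll e_r^k$.
For $k=1$, this holds because $e_r\succeq0$, $e_r\notin B$ and $1\in B$.
Assume it for $k$, and put $h=e_r^k$.
Since $zh=r(h-e_r^{k-1})$, Equation~\eqref{eq:st} holds for $h$ with $\alpha=r$.
The identity $e_r^{k+1}=h+(z/r)e_r^{k+1}$ gives, for every $n\ge1$,
\[ e_r^{k+1}\succeq\sum_{i=0}^{n-1}(z/r)^ih . \]
The functional $\st_h$ equals $n$ on the right side.
So $e_r^{k+1}\succ(n-1)h$ for all $n$, which completes the induction.

Now let $k$ be the order of the pole of $f$ at $r$, and let $h=e_r^k$.
We evaluate $\st_h$ on the terms of~\eqref{eq:pf}.
Since $h\succeq e_r$, we have $h\notin B$, and so $f_0\ll h$.
Also $e_r^j\ll h$ for $0\le j<k$.
For $s>r$, Equation~\eqref{eq:dom} gives $z^{j-1}e_s^j\in O(h)$, and thus $e_s^j\in O(h)$.
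Applying~\eqref{eq:st} to the identity $(1-z/s)^je_s^j=1$, we get
\[ (1-r/s)^j\st_h(e_s^j)=\st_h(1)=0 . \]
Therefore $\st_h(f)=\gamma_{r,k}$.
This coefficient is positive because $f(z)\to+\infty$ as $z\uparrow r$.
\end{proof}

\begin{lemma}\label{lem:finite}
We have $a\le R$.
If $f$ has no pole in $(0,R]$ and $\sgn^{a,R}(f)=1$, then $f\succ0$.
Furthermore, if $0<a<\infty$, then $B=O(1)$, $e_a\notin B$, and $\st_1(f)=f(a)$ for all $f\in B$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:B}(c), a function with no pole in $(0,R]$ lies in $B$.
If $a<\infty$, then $z\in O(1)$ and $\st_1(z)=a$, so~\eqref{eq:st} holds with $h=1$ and $\alpha=a$.

\emph{Case $0<a<\infty$.}
The space $O(1)$ contains all Laurent polynomials, so it equals $B$.
Write $f\in B$ as $P/Q$ in lowest terms.
By~\eqref{eq:st}, $Q(a)\st_1(f)=P(a)$.
Since $P$ and $Q$ have no common root, $Q(a)\ne0$ and $\st_1(f)=f(a)$.
So $f(a)>0$ implies $f\succ0$.
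Also, no element of $B$ has a pole at $a$. Hence $e_a\notin B$ and $a\le R$.

\emph{Case $a=0$.}
Let $f\in B$ be non-zero.
After multiplying by a power of $z$, we may assume that $f=P/Q$ with $Q(0)=1$ and $P(0)\ne0$.
All polynomials lie in $O(1)$, so $z^kf\in O(1)$ for some $k\ge0$.
If $k\ge1$, then also
\[ z^{k-1}f=z^{k-1}P-\frac{Q-1}{z}\,z^kf\in O(1). \]
Hence $f\in O(1)$, and~\eqref{eq:st} gives $\st_1(f)=P(0)$.
The sign of $P(0)$ is the sign of $f(z)$ for small $z>0$.

\emph{Case $a=\infty$.}
Here $z^k\ll z^{k+1}$ for all integers $k$.
So a Laurent polynomial compares with $0$ as its leading coefficient does.
Since $e_r\succeq(z/r)^n$ for all $n$, no $e_r$ lies in $B$, and $R=\infty$.
If $f$ has no positive pole and is positive for large $z$, then the Laurent polynomial $Qf$ from Lemma~\ref{lem:B}(a) has a positive leading coefficient.
Hence $f\succ0$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:ct}--\ref{thm:general} and Corollary~\ref{cor:score}}\label{sec:final}

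By Lemmas~\ref{lem:induced} and~\ref{lem:examples}, the rankings named in the three theorems satisfy the respective axioms.
For the converse directions, take the admissible order given by Proposition~\ref{prop:order}, with parameters $a\le R$.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Nodes with equal walk series are tied by Proposition~\ref{prop:order}.
Let $f=K_u-K_v$ have $\sgn^{a,R}(f)=1$.
If its smallest positive pole is less than $R$, then $f\succ0$ by Lemmas~\ref{lem:B}(b) and~\ref{lem:pole}.
If it has no pole in $(0,R]$, then $f\succ0$ by Lemma~\ref{lem:finite}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ct}]
Assume CT.

\emph{Every walk series $K\in O(1)$ is tied with a constant.}
By CT, the sets $\{x:K\succ x\}$ and $\{x:K\prec x\}$ are open in $[0,\infty)$.
The second is non-empty and does not contain $0$.
Since $[0,\infty)$ is connected, these two disjoint sets cannot cover it.
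So $K\sim x$ for some $x$, and necessarily $x=\st_1(K)$.

\emph{We have $0<a\le R<\infty$.}
An isolated node of weight $1$ is strictly below an isolated node of weight $2$.
By CT, this remains true after a light loop is added to the first node.
So some $e_r$ lies in $B$, and $R<\infty$ by Lemma~\ref{lem:B}(b).
Thus $a<\infty$, and the walk series $z$ lies in $O(1)$.
By the previous step, $z\sim a$.
As $z\succ0$, we get $a>0$.

\emph{We have $a=R$.}
Suppose that $a<R$.
Choose a constant $x>e_R(a)$ that is not tied with $e_R$.
For $r<R$, we have $e_r\notin B$, so $e_r\succ x$.
For $r>R$, we have $\st_1(e_r)=e_r(a)<x$, so $e_r\prec x$.
This contradicts CT for a node of weight $1$ with a loop of weight $1/R$ and an isolated node of weight $x$.

\emph{The order is given by $\sgn^{a,a}$.}
We now know that $e_r\notin B$ for all $r\le a$, including $r=a$.
So Lemma~\ref{lem:pole}, applied to $f$ or $-f$, settles every $f$ with a pole in $(0,a]$.
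It remains to show that every other $f$ lies in
\[ Z=\{f\in O(1):f\sim f(a)\}. \]
This is a vector space containing $1$.
Since $z\sim a$, it is closed under multiplication by $z$ and $1/z$, so it contains all Laurent polynomials.
For $s>a$, the function $z^{j-1}e_s^j$ is a walk series in $O(1)$, and hence $e_s^j\in Z$.
If $f_0$ has no positive pole, apply Lemma~\ref{lem:B}(a) to $f_0-f_0(a)$.
The resulting Laurent polynomial vanishes at $a$, so it is tied with $0$, and thus $f_0\in Z$.
Equation~\eqref{eq:pf} completes the characterization.

\emph{No axiom can be omitted.}
The system $\succeq^{0,0}$ satisfies UL, TC and SC.
The following scores induce systems that satisfy the other three triples of axioms.
\begin{itemize}
\item The score $\exp(A)b$ gives UL, TC and CT, because it is continuous in the weights and depends only on the walk counts.
\item Katz centrality with decay factor $1/(1+\lambda)$ gives TC, SC and CT. Here we use that TC preserves $\lambda$. Indeed, the combined matrix is $MAL$, where $M$ adds coordinates $u$ and $w$, and $L$ splits one coordinate in the proportion $\theta:(1-\theta)$. We have $A=(AL)M$ in case (i) and $A=L(MA)$ in case (ii), so $A$ and $MAL$ have the same non-zero eigenvalues.
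\item The non-negative solution of $F_v=b(v)+\sum_uc(u,v)\psi(F_u)$, with $\psi(x)=2-1/(1+x)$, gives UL, SC and CT. It exists because $\psi$ is increasing and bounded. Any two solutions $F,F'$ have the same zeros, and the largest ratio $t=F_v/F'_v$ cannot exceed $1$, since $\psi(tx)<t\psi(x)$ for $t>1$. So the solution is unique. Being locally bounded, it is continuous in the weights.
\end{itemize}
In all four systems, a single node of weight $1$ with a loop of any weight is below a sufficiently heavy isolated node.
This fails for every Katz--Eigenvector ranking.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:es}]
By ES, (O2) and the second claim of Proposition~\ref{prop:order}, the order is invariant under the substitution $z\mapsto xz$ for every $x>0$.
Hence $z\succeq y$ holds for all $y>0$ or for none.
The space $B$ is also invariant, so it contains all $e_r$ or none.
Thus $a,R\in\{0,\infty\}$, and $a\le R$ leaves three pairs.
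For these pairs, no positive pole equals $R$, and $\sgn^{a,R}(f)\ne0$ for all $f\ne0$.
So Theorem~\ref{thm:general} determines every comparison.
The signs of $z-1$ and $e_1-2$ distinguish the three systems.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:score}]
Such a measure would represent the order of rooted graphs, and hence of walk series, by real numbers.
If $R>0$, then $e_r\prec2e_r\prec e_{r'}$ for all $0<r'<r<R$.
If $R=0$, then $a=0$, and $x\prec x+z\prec x'$ for all $0\le x<x'$.
All these functions are walk series.
In either case we would obtain uncountably many pairwise disjoint non-empty open intervals of reals, which is impossible.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unw}}\label{sec:unw}

We first adapt Lemma~\ref{lem:values}.
Let $\mathcal N$ be the ordered set of unweighted rooted graphs modulo ties (Lemma~\ref{lem:rooted}).
For a finite list $X$ of rooted graphs, let $\langle X\rangle$ consist of their disjoint copies and a new root, with an edge from each old root to the new one.
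By SC, the class of every node is $\langle X\rangle$, where $X$ lists the classes of its direct predecessors.
Also by SC, $\langle X\rangle$ is strictly increasing in each member of $X$.

Write $0=\langle\emptyset\rangle$.
Let $p=\langle X\rangle$ and $q=\langle Y\rangle$.
In $\langle p,q\rangle$, use ER to move the incoming edges of the root of $q$, one at a time, to the root of $p$.
This gives
\begin{equation}\label{eq:unw}
\langle p,q\rangle=\big\langle\langle X,Y\rangle,0\big\rangle .
\end{equation}
So $p+q=\langle X,Y\rangle$ is well defined on $\mathcal N$ and strictly increasing in each argument.
It is associative and commutative, with neutral element $0$.
Thus $\mathcal N$ embeds in the totally ordered abelian group $\Gamma$ of its formal differences.

Put $d=\langle0\rangle$.
By SC, all classes are $\ge0$, and $d>0$.
Equation~\eqref{eq:unw} says that $\langle p\rangle+\langle q\rangle=\langle p+q\rangle+d$.
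Hence $Tp=\langle p\rangle-d$ extends to a strictly increasing endomorphism of $\Gamma$.
For a node $v$ of class $h_v$, put $g_v=\langle h_v\rangle=d+Th_v>0$.
Both $g$ and $h$ represent the ranking, and
\begin{equation}\label{eq:unwrec}
h_v=\sum_{(u,v)\in E}g_u,\qquad g_v=d+T\sum_{(u,v)\in E}g_u .
\end{equation}
Define $a=\sup\{m/n:md\le nTd\}$, over integers $m\ge0$ and $n\ge1$.

Now let $G$ be strongly connected, and put $\sigma=\sum_vg_v$.
Every node has a direct successor, so summing~\eqref{eq:unwrec} gives $\sigma\ge T\sigma$.
Hence $T$ preserves the subgroup $\Gamma_\sigma=\{y:|y|\le n\sigma\text{ for some }n\}$.
This subgroup contains $d$ and all $g_v$ and $h_v$.
The formula $\varphi(y)=\sup\{m/n:m\in\mathbb Z,\ n\ge1,\ m\sigma\le ny\}$ defines a monotone homomorphism $\Gamma_\sigma\to\R$ with $\varphi(\sigma)=1$.
Applying $T$ to inequalities $m\sigma\le ny\le(m+1)\sigma$ and letting $n\to\infty$ shows that $\varphi(Ty)=\alpha\varphi(y)$, where $\alpha=\varphi(T\sigma)\ge0$.
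The vector $x$ with $x_v=\varphi(g_v)$ is non-negative and sums to $1$.
The ranking refines it, and
\[ x_v=\varphi(d)+\alpha(Ax)_v\qquad\text{for all }v\in V. \]

If $\varphi(d)=0$, then $\alpha>0$, and $x$ is a non-negative eigenvector of the irreducible matrix $A$.
By the Perron--Frobenius theorem, it is a positive multiple of Eigenvector centrality.

If $\varphi(d)>0$, then $\varphi(Td)=\alpha\varphi(d)$ implies $\alpha=a$.
Multiplying the equation for $x$ by a positive left eigenvector of $A$ gives $a\lambda<1$.
For $a>0$, it follows that $x_v=\varphi(d)K_v(a)$, so the ranking refines Katz centrality.
For $a=0$, all $x_v$ equal $\varphi(d)$.
Then $\varphi(h_v)$ is $\varphi(d)$ times the in-degree of $v$, so the ranking refines in-degree.

Assume CP in addition.
The center of a star with $n$ edges directed towards it has class $nd$.
So $h_v>nd$ for every $n$ and every node $v$ of $G$.
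This forces $\varphi(d)=0$, which is the Eigenvector case.

Finally, the restriction of any $\succeq^{a,\infty}$ to unweighted graphs satisfies UL, ER and SC by Theorem~\ref{thm:general}.
It satisfies CP as well.
Indeed, walk series in an acyclic graph are polynomials, while those in a strongly connected unweighted graph tend to $+\infty$ at their smallest positive pole. \qed

\end{document}
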